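\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\tod}{\overset{d}{\to}}

\title[Adaptive estimators for small diffusion processes]{A short proof of asymptotic normality of adaptive estimators for small diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawai and Uchida proved that two types of adaptive estimators for a discretely observed diffusion with small dispersion parameter $\eps$ are consistent and asymptotically normal, with efficient covariance for the drift parameter. We give a short, self-contained proof for both types. One comparison with the deterministic flow puts the $n$ increments in the form of a regression with conditionally Gaussian errors, up to a remainder which the Cauchy--Schwarz inequality removes. A single least squares expansion then covers every drift step. Neither expansions of conditional moments nor a martingale central limit theorem are needed. For approximation degree $v$, the proof uses only the balance condition $\eps n^v\to\infty$, which is weaker than the original one.
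\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Let $X$ be the $d$-dimensional solution of
\begin{equation}\label{sde}
dX_t=b(X_t,\alpha)\,dt+\eps\sigma(X_t,\beta)\,dW_t,\quad t\in[0,T],\qquad X_0=x_0,
\end{equation}
driven by a standard Wiener process $W$ in $\R^r$. Only $\theta=(\alpha,\beta)$ is unknown. It ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\R^p\times\R^q$, and its true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point. The process is observed at the times $t_k=kh$, $0\le k\le n$, where $h=T/n$, and limits are taken as $\eps\to0$ and $n\to\infty$.

S\o rensen and Uchida \cite{SU} estimated $\alpha$ and $\beta$ jointly, at the rates $\eps^{-1}$ and $\sqrt n$, when $(\eps\sqrt n)^{-1}$ is bounded. Gloter and S\o rensen \cite{GS} used higher order corrections of the drift to cover the case where $(\eps n^\rho)^{-1}$ is bounded for some $\rho>0$. Guy, Lar\'edo and Vergu \cite{GLV} removed the balance condition by using a different contrast. For drift estimation under small additive L\'evy noise, Long, Shimizu and Sun \cite{LSS} treated the uncorrected least squares estimator when $\eps n\to\infty$.

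Kawai and Uchida \cite{KU} split the minimization in \cite{GS} into steps, each over $\alpha$ alone or $\beta$ alone, in two different ways. Their main result, \cite[Theorems 1 and 2]{KU}, is that both procedures have the same limit law as the joint estimator. Their proof, the only one we know of, analyzes the contrasts one after another. It imports conditional moment estimates and limit theorems for the residuals from \cite{GS} and \cite{SU}, and ends with a martingale central limit theorem.

The present paper proves these two theorems from two observations.

First, the residual at the true parameter differs from $\eps\sigma(X_{t_{k-1}},\beta_0)(W_{t_k}-W_{t_{k-1}})$ by $o(\eps h)$ in $L^2$ (Lemma \ref{lem:reg}). An error of this size disappears from both scores by the Cauchy--Schwarz inequality. Hence no conditional moment of the residual has to be computed, and the limit law comes from Lyapunov's theorem for independent variables.

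Second, the higher order corrections of the drift are so small that their interaction with the noise is also controlled by Cauchy--Schwarz. They may therefore be arbitrary random functions, depending on the whole sample. All drift steps of both procedures then become cases of one statement (Proposition \ref{prop:drift}).

The closest earlier form of Lemma \ref{lem:reg} that we know is \cite[Lemma 4.3]{GLV}, whose proof is credited there to \cite{GS}. It concerns a different residual and is stated with a remainder $O(\eps h)$, which would not suffice for our argument. One-step error bounds of this kind are also familiar in numerical analysis; see Milstein and Tretyakov \cite{MT}. The use of Sobolev's inequality for uniformity in the parameter is standard (see, e.g., Yoshida \cite{Y}), as is Lemma \ref{lem:min}. Localization is used as in \cite{GS,KU}, and the idea of improving the rate step by step in the second procedure is that of \cite{KU}. No result of these papers is assumed below. The adaptive tests of \cite{KU} are not discussed.

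Section \ref{sec2} lists the assumptions, Section \ref{sec3} recalls the estimators and states the results, and Section \ref{sec4} contains the proofs.

\section{Notation and assumptions}\label{sec2}

Write $Y_k=X_{t_{k-1}}$, $S=\sigma\sigma^\top$, $b_0=b(\cdot,\alpha_0)$, $\sigma_0=\sigma(\cdot,\beta_0)$ and $S_0=S(\cdot,\beta_0)$. Let $\dot b(x)$ be the $d\times p$ Jacobian matrix of $b(x,\cdot)$ at $\alpha_0$, and let $X^0$ solve $dX^0_t=b_0(X^0_t)\,dt$, $X^0_0=x_0$. Define
\begin{gather*}
I_b=\int_0^T(\dot b^\top S_0^{-1}\dot b)(X_t^0)\,dt,\qquad
J_b=\int_0^T(\dot b^\top\dot b)(X_t^0)\,dt,\qquad
K_b=\int_0^T(\dot b^\top S_0\dot b)(X_t^0)\,dt,\\
I_\sigma^{i,j}=\frac1{2T}\int_0^T\tr\big[S^{-1}(\partial_{\beta_i}S)S^{-1}(\partial_{\beta_j}S)\big](X^0_t,\beta_0)\,dt,\qquad
I(\theta_0)=\begin{pmatrix}I_b&0\\0&I_\sigma\end{pmatrix}.
\end{gather*}
Fix an integer $v\ge1$, the approximation degree. The assumptions are these.
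\begin{enumerate}
\item[{\bf[A1]}] At $\theta=\theta_0$, equation \eqref{sde} has a unique strong solution for each $\eps>0$. The equation for $X^0$ has a unique solution on $[0,T]$.
\item[{\bf[A2]}] The function $b$ is $C^\infty$ and $\sigma$ is continuous. For some open convex set $\mathcal U$ containing the path $X^0$, the function $\sigma$ is $C^\infty$ and $S$ is invertible on $\mathcal U\times\Theta_\beta$.
\item[{\bf[A3]}] If $b(X^0_t,\alpha)=b_0(X^0_t)$ on $[0,T]$, then $\alpha=\alpha_0$. If $S(X^0_t,\beta)=S_0(X^0_t)$ on $[0,T]$, then $\beta=\beta_0$.
\item[{\bf[A4]}] (i) $I_b$ and $J_b$ are invertible. (ii) $I_\sigma$ is invertible.
\item[{\bf[B$'$]}] $\eps=\eps_n\to0$ and $\eps n^v\to\infty$.
\end{enumerate}

\begin{remark}
(i) Condition [B] of \cite{KU} requires $\eps\to0$ and $(\eps n^\rho)^{-1}=O(1)$, with $v=\lceil\rho+\frac12\rceil$. This gives $(\eps n^v)^{-1}=O(n^{-1/2})$, so it implies [B$'$].

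(ii) The second half of [A3] is misprinted in \cite{KU}, where $\sigma$ is compared with $b$. The form above is the one used in their proof, and it is condition (S5) of \cite{GLV}. It has to be stated for $S$ rather than $\sigma$: for $\sigma=(\beta,1)$, the values $\beta=\pm1$ give the same law of $X$.
\end{remark}

With $\mathcal L_\alpha=\sum_{i=1}^db^i(x,\alpha)\partial_{x_i}$, the corrections and the residuals are, for $1\le l\le v$,
\[
Q_{l,k}(\alpha)=\sum_{j=1}^{l-1}\frac{h^{j+1}}{(j+1)!}\,\mathcal L_\alpha^jb(Y_k,\alpha),\qquad
P_{l,k}(\alpha)=X_{t_k}-Y_k-hb(Y_k,\alpha)-Q_{l,k}(\alpha).
\]
In particular $Q_{1,k}=0$. We write $|y|_A^2=y^\top Ay$, and sums over $k$ run from $1$ to $n$.

\section{Adaptive estimation}\label{sec3}

The estimators below are those of \cite{KU}, with a constant factor dropped from the drift contrasts. Minimizers are taken over $\Theta_\alpha$ or $\Theta_\beta$, and any measurable choice is allowed. Both procedures estimate $\beta$ from
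\[
L_n(\beta|\bar\alpha)=\sum_k\Big\{\log\det S(Y_k,\beta)+\eps^{-2}h^{-1}|P_{v,k}(\bar\alpha)|^2_{S^{-1}(Y_k,\beta)}\Big\}.
\]

\subsection{Type I estimator}\
\begin{itemize}
\item Step 1: $\tilde\alpha^{(1)}$ minimizes $\sum_k|P_{v,k}(\alpha)|^2$.
\item Step 2: $\tilde\beta$ minimizes $L_n(\beta|\tilde\alpha^{(1)})$.
\item Step 3: $\tilde\alpha$ minimizes $\sum_k|P_{v,k}(\alpha)|^2_{S^{-1}(Y_k,\tilde\beta)}$.
\end{itemize}

\begin{lemma}\label{lem:1}
Under [A1]--[A3], [A4](i) and [B$'$], $\ \eps^{-1}(\tilde\alpha^{(1)}-\alpha_0)\tod N_p(0,J_b^{-1}K_bJ_b^{-1})$.
\end{lemma}

\begin{theorem}\label{thm:1}
Under [A1]--[A4] and [B$'$], $\ (\tilde\alpha,\tilde\beta)\toP\theta_0$ and
\[
\begin{pmatrix}\eps^{-1}(\tilde\alpha-\alpha_0)\\ \sqrt n(\tilde\beta-\beta_0)\end{pmatrix}\tod N_{p+q}(0,I(\theta_0)^{-1}).
\]
\end{theorem}

\subsection{Type II estimator}
Fix any $\hat\alpha^{(0)}\in\Theta_\alpha$. The choice has no effect, because $Q_{1,k}=0$.
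\begin{itemize}
\item Step $l$, for $1\le l\le v$: $\hat\alpha^{(l)}$ minimizes $\sum_k|P_{1,k}(\alpha)-Q_{l,k}(\hat\alpha^{(l-1)})|^2$.
\item Step $v+1$: $\hat\beta$ minimizes $L_n(\beta|\hat\alpha^{(v)})$.
\item Step $v+2$: $\hat\alpha$ minimizes $\sum_k|P_{1,k}(\alpha)-Q_{v,k}(\hat\alpha^{(v)})|^2_{S^{-1}(Y_k,\hat\beta)}$.
\end{itemize}

\begin{lemma}\label{lem:2}
Under [A1]--[A3], [A4](i) and [B$'$], $\ \eps^{-1}(\hat\alpha^{(v)}-\alpha_0)\tod N_p(0,J_b^{-1}K_bJ_b^{-1})$.
\end{lemma}

\begin{theorem}\label{thm:2}
Under [A1]--[A4] and [B$'$], $\ (\hat\alpha,\hat\beta)\toP\theta_0$ and
\[
\begin{pmatrix}\eps^{-1}(\hat\alpha-\alpha_0)\\ \sqrt n(\hat\beta-\beta_0)\end{pmatrix}\tod N_{p+q}(0,I(\theta_0)^{-1}).
\]
\end{theorem}

\section{Proofs}\label{sec4}

We may take $T=1$, so that $h=1/n$. Indeed, rescaling time replaces $(b,\sigma)$ by $(Tb,\sqrt T\sigma)$ and changes neither the estimators nor the limit covariances. The letter $C$ and the symbol $O(\cdot)$ refer to non-random constants independent of $n$, $k$ and $\theta$.

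\subsection{Reduction to a regression}
Consider the following stronger form of [A2].
\begin{enumerate}
\item[{\bf[A2$'$]}] The functions $b$, $\sigma$ and $S^{-1}$ belong to $C_b^\infty$, that is, they and all their derivatives exist and are bounded on $\R^d\times\Theta$.
\end{enumerate}
Under [A2$'$], let $(y^s_u)_{u\ge s}$ solve $dy^s_u=b_0(y^s_u)\,du$ with $y^s_s=X_s$. Gronwall's inequality, followed by Doob's, gives
\begin{equation}\label{gron}
\E\sup_{s\le u\le t}|X_u-y^s_u|^2\le C\eps^2\,\E\sup_{s\le u\le t}\Big|\int_s^u\sigma_0(X_\tau)\,dW_\tau\Big|^2\le C\eps^2(t-s).
\end{equation}
For $s=0$ this says that $\E\sup_{t\le1}|X_t-X^0_t|^2\le C\eps^2$.

\begin{proposition}\label{prop:loc}
If the results of Section \ref{sec3} hold with [A2$'$] in place of [A2], then they hold as stated.
\end{proposition}

\begin{proof}
Choose a smooth $\chi:\R^d\to[0,1]$ with compact support in $\mathcal U$ which equals $1$ on an open neighborhood $N$ of the path $X^0$. By convexity, $\pi(x)=x_0+\chi(x)(x-x_0)$ maps $\R^d$ into a compact subset of $\mathcal U$. Hence the coefficients $b(\pi(x),\alpha)$ and $\sigma(\pi(x),\beta)$ satisfy [A1] and [A2$'$]. They agree with $b$ and $\sigma$ on $N$, so $X^0$, [A3] and the matrices of Section \ref{sec2} are unchanged. Let $X'$ be the corresponding solution, driven by $W$. Until one of $X$ and $X'$ leaves $N$, they solve the same Lipschitz equation and therefore coincide. By \eqref{gron}, $X'$ stays in $N$ with probability tending to one. On that event $X=X'$, and the two models have the same contrasts.
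\end{proof}

From now on we assume [A2$'$], [A3], [A4](i) and [B$'$]. Put
\[
Z_k=\sqrt n\,(W_{t_k}-W_{t_{k-1}}),\qquad \xi_k=\sigma_0(Y_k)Z_k .
\]
Each $Z_k$ is standard normal and independent of the past up to $t_{k-1}$. For sequences of vectors, set $\langle a,a'\rangle_n=n^{-1}\sum_ka_k^\top a'_k$ and $\|a\|_n^2=\langle a,a\rangle_n$. Sequences of matrices act term by term. Since $\E|\xi_k|^2\le C$, we have $\|\xi\|_n=O_P(1)$.

\begin{lemma}\label{lem:reg}
We have $nP_{v,k}(\alpha_0)=\eps\sqrt n\,\xi_k+\eps R_k$, where $\|R\|_n\toP0$.
\end{lemma}

\begin{proof}
Let $y=y^{t_{k-1}}$. Its derivative of order $j+1$ is $\mathcal L_{\alpha_0}^jb_0(y)$, so Taylor's formula gives
\[
y_{t_k}=Y_k+n^{-1}b_0(Y_k)+Q_{v,k}(\alpha_0)+O(n^{-v-1}).
\]
Thus $P_{v,k}(\alpha_0)=X_{t_k}-y_{t_k}+O(n^{-v-1})$, that is,
\[
\frac\eps nR_k=\int_{t_{k-1}}^{t_k}\{b_0(X_u)-b_0(y_u)\}\,du+\eps\int_{t_{k-1}}^{t_k}\{\sigma_0(X_u)-\sigma_0(Y_k)\}\,dW_u+O(n^{-v-1}).
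\]
By \eqref{gron} and $|y_u-Y_k|\le C/n$, the two integrands have $L^2$ norms at most $C\eps n^{-1/2}$ and $C(\eps n^{-1/2}+n^{-1})$. It\^o's isometry then yields
\[
\max_k\,(\E|R_k|^2)^{1/2}\le C\big(n^{-1/2}+\eps+(\eps n^v)^{-1}\big)\to0.\qedhere
\]
\end{proof}

\subsection{Two standard lemmas}
Let $\mathcal P$ be the class of scalar or vector functions $f(x,z,\theta)$ which are polynomials in $z\in\R^r$ with coefficients in $C_b^\infty$. For $f\in\mathcal P$ put $\bar f(x,\theta)=\E f(x,Z_1,\theta)$ and
\[
M_nf(\theta)=n^{-1/2}\sum_k\{f(Y_k,Z_k,\theta)-\bar f(Y_k,\theta)\}.
\]

\begin{lemma}\label{lem:sum}
For every $f\in\mathcal P$,
\begin{enumerate}
\item[(i)] $\sup_\theta|M_nf(\theta)|=O_P(1)$;
\item[(ii)] $n^{-1}\sum_kf(Y_k,Z_k,\theta)\toP\int_0^1\bar f(X^0_t,\theta)\,dt$, uniformly in $\theta$;
\item[(iii)] $M_nf(\theta_0)\tod N\big(0,\int_0^1\Cov f(X^0_t,Z_1,\theta_0)\,dt\big)$.
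\end{enumerate}
\end{lemma}

\begin{proof}
(i) The interior of $\Theta$ is bounded and convex. Hence Sobolev's inequality \cite[Theorem 4.12]{AF} gives
\[
\sup_\Theta|F|^2\le C\sum_{|j|\le p+q}\int_\Theta|\partial^j_\theta F|^2\,d\theta
\]
for smooth $F$. Take $F=M_nf$. The terms of $\partial_\theta^jF=M_n\partial_\theta^jf$ are martingale differences, hence orthogonal, so $\E|\partial^j_\theta F(\theta)|^2\le C$.

(ii) By (i) we may replace $f$ by $\bar f$. Since $\bar f$ is Lipschitz, the remaining error is $O(\sup_t|X_t-X_t^0|+1/n)$, which tends to zero in probability by \eqref{gron}.

(iii) Replace each $Y_k$ in $M_nf(\theta_0)$ by $X^0_{t_{k-1}}$. By orthogonality and \eqref{gron}, the change has second moment at most $Cn^{-1}\sum_k\E|Y_k-X^0_{t_{k-1}}|^2\le C\eps^2$. The new terms are independent and centered, their fourth moments sum to $O(1/n)$, and their covariances form a Riemann sum for the stated integral. Lyapunov's central limit theorem applies.
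\end{proof}

\begin{lemma}\label{lem:min}
Let $K$ be compact and convex, and let $H_n$ be random functions with $\|H_n-H\|_{C^2(K)}\toP0$. Suppose that $H$ is non-random and has a unique minimizer $\gamma_0$, which is an interior point, and that $\Gamma=\partial^2H(\gamma_0)$ is invertible. If $\gamma_n$ minimizes $H_n$, then with probability tending to one
\[
\gamma_n-\gamma_0=-(\Gamma^{-1}+o_P(1))\,\partial H_n(\gamma_0).
\]
\end{lemma}

\begin{proof}
Since $H(\gamma_n)-H(\gamma_0)\le2\sup|H_n-H|$, compactness gives $\gamma_n\toP\gamma_0$. When $\gamma_n$ is interior,
\[
0=\partial H_n(\gamma_n)=\partial H_n(\gamma_0)+\Big(\int_0^1\partial^2H_n(\gamma_0+s(\gamma_n-\gamma_0))\,ds\Big)(\gamma_n-\gamma_0),
\]
and the integral tends to $\Gamma$ in probability.
\end{proof}

\subsection{The drift steps}
Let $A(x,\beta)$ be either the identity matrix or $S^{-1}(x,\beta)$, and let $J_A$ be $J_b$ or $I_b$ accordingly. Define $\varphi_A\in\mathcal P$ by
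\[
\varphi_A(x,z,\beta)=\dot b(x)^\top A(x,\beta)\sigma_0(x)z.
\]
In the next statement, $\bar\beta$ and the $c_k$ may depend on the whole sample.

\begin{proposition}\label{prop:drift}
Let $\bar\beta\toP\beta_0$ in $\Theta_\beta$, and let $c_k:\Theta_\alpha\to\R^d$ be random functions with $\|c_k\|_{C^2}\le C/n$. If $\alpha^*$ minimizes $\sum_k|nP_{1,k}(\alpha)-c_k(\alpha)|^2_{A(Y_k,\bar\beta)}$, then
\[
\alpha^*-\alpha_0=\eps J_A^{-1}M_n\varphi_A(\beta_0)+o_P(\eps)+\delta_nO_P(1),\qquad
\delta_n:=\max_k|c_k(\alpha_0)-nQ_{v,k}(\alpha_0)|.
\]
\end{proposition}

\begin{proof}
Put $A_k=A(Y_k,\bar\beta)$ and $g(x,\alpha)=b(x,\alpha)-b_0(x)$. Then $nP_{1,k}(\alpha)-c_k(\alpha)=w_k-m_k(\alpha)$, where
\[
w_k=nP_{1,k}(\alpha_0)-c_k(\alpha_0),\qquad m_k(\alpha)=g(Y_k,\alpha)+c_k(\alpha)-c_k(\alpha_0).
\]
So $\alpha^*$ minimizes
\[
H_n(\alpha)=\tfrac12\langle m(\alpha),Am(\alpha)\rangle_n-\langle m(\alpha),Aw\rangle_n .
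\]
Let $D$ be a partial derivative in $\alpha$ of order $0$, $1$ or $2$. We have $Dm_k(\alpha)=Dg(Y_k,\alpha)+O(1/n)$, and Lemma \ref{lem:reg} gives $w_k=\eps\sqrt n\,\xi_k+\eps R_k+O(\delta_n)$. By Cauchy--Schwarz,
\begin{equation}\label{cross}
\langle Dm(\alpha),Aw\rangle_n=\frac{\eps}{\sqrt n}\sum_kDg(Y_k,\alpha)^\top A(Y_k,\bar\beta)\xi_k+O\big(\eps n^{-1/2}\|\xi\|_n+\eps\|R\|_n+\delta_n\big).
\end{equation}
The first term on the right is $\eps M_nf(\alpha,\bar\beta)$ for an $f\in\mathcal P$ which is linear in $z$. By Lemma \ref{lem:sum}(i) it is $O_P(\eps)$, uniformly in $\alpha$. Since $\delta_n\le C/n$, the second term of $H_n$ tends to zero in $C^2$, in probability. Applying Lemma \ref{lem:sum}(ii) to the functions $D(g^\top Ag)$ and using $\bar\beta\toP\beta_0$, we obtain
\[
\|H_n-H\|_{C^2}\toP0,\qquad H(\alpha)=\frac12\int_0^1|g(X^0_t,\alpha)|^2_{A(X^0_t,\beta_0)}\,dt .
\]
By [A3] the only minimizer of $H$ is $\alpha_0$, and $\partial^2H(\alpha_0)=J_A$.

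Since $m(\alpha_0)=0$, formula \eqref{cross} also gives
\[
-\partial H_n(\alpha_0)=\eps M_n\varphi_A(\bar\beta)+o_P(\eps)+O(\delta_n).
\]
By Lemma \ref{lem:sum}(i), $M_n\varphi_A(\beta_0)=O_P(1)$ and
\[
|M_n\varphi_A(\bar\beta)-M_n\varphi_A(\beta_0)|\le|\bar\beta-\beta_0|\sup_\beta|M_n\partial_\beta\varphi_A(\beta)|=o_P(1).
\]
Lemma \ref{lem:min} now gives the expansion.
\end{proof}

\subsection{The diffusion step}
Define $\ell,\psi\in\mathcal P$ by
\[
\ell(x,z,\beta)=\tfrac12\log\det S(x,\beta)+\tfrac12|\sigma_0(x)z|^2_{S^{-1}(x,\beta)},\qquad \psi(x,z)=-\partial_\beta\ell(x,z,\beta_0).
\]

\begin{proposition}\label{prop:diff}
Suppose that [A4](ii) holds and that $\bar\alpha\in\Theta_\alpha$ satisfies $\bar\alpha-\alpha_0=O_P(\eps)$. If $\beta^*$ minimizes $L_n(\cdot|\bar\alpha)$, then
\[
\sqrt n(\beta^*-\beta_0)=I_\sigma^{-1}M_n\psi+o_P(1).
\]
\end{proposition}

\begin{proof}
Put $u=\eps^{-1}(\bar\alpha-\alpha_0)=O_P(1)$ and $\eta_k=\eps^{-1}\sqrt n\,P_{v,k}(\bar\alpha)$. By Lemma \ref{lem:reg} and Taylor's formula in $\alpha$,
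\[
\eta_k=\xi_k+n^{-1/2}e_k,\qquad e_k=-\dot b(Y_k)u+R'_k,\qquad R_k'=R_k+O(\eps|u|^2+|u|/n).
\]
Thus $\|R'\|_n=o_P(1)$ and $\|e\|_n=O_P(1)$. Let $B_k=DS^{-1}(Y_k,\beta)$, where $D$ is a partial derivative in $\beta$ of order $0$, $1$ or $2$. Then
\[
\sqrt n\,\big\{\langle\eta,B\eta\rangle_n-\langle\xi,B\xi\rangle_n\big\}
=-2\Big(\frac1n\sum_k\xi_k^\top B_k\dot b(Y_k)\Big)u+2\langle\xi,BR'\rangle_n+n^{-1/2}\langle e,Be\rangle_n .
\]
All three terms are $o_P(1)$ uniformly in $\beta$. For the first this is Lemma \ref{lem:sum}(ii) with $\bar f=0$, and for the others it is Cauchy--Schwarz. Hence $H_n=L_n(\cdot|\bar\alpha)/(2n)$ satisfies
\begin{equation}\label{gauss}
\Big\|H_n-\frac1n\sum_k\ell(Y_k,Z_k,\cdot)\Big\|_{C^2}=o_P(n^{-1/2}).
\end{equation}
By Lemma \ref{lem:sum}(ii), $\|H_n-H\|_{C^2}\toP0$, where
\[
H(\beta)=\int_0^1\bar\ell(X_t^0,\beta)\,dt,\qquad 2\bar\ell=\log\det S+\tr(S^{-1}S_0).
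\]
If $\lambda_1,\dots,\lambda_d>0$ are the eigenvalues of $S^{-1/2}S_0S^{-1/2}$, then
\[
2\bar\ell(x,\beta)-2\bar\ell(x,\beta_0)=\sum_i(\lambda_i-1-\log\lambda_i),
\]
which is positive unless $S(x,\beta)=S_0(x)$. So by [A3] the only minimizer of $H$ is $\beta_0$. Moreover, the identity
\[
2\partial_{\beta_i}\bar\ell=\tr[S^{-1}(\partial_{\beta_i}S)S^{-1}(S-S_0)]
\]
shows that $\bar\psi=0$ and $\partial^2H(\beta_0)=I_\sigma$. By \eqref{gauss}, $-\sqrt n\,\partial H_n(\beta_0)=M_n\psi+o_P(1)=O_P(1)$, and Lemma \ref{lem:min} applies.
\end{proof}

\subsection{Proofs of the results of Section \ref{sec3}}
Write $\varphi_1$ and $\varphi_2$ for $\varphi_A(\cdot,\cdot,\beta_0)$ with $A$ the identity and $A=S^{-1}$, respectively. For fixed $x$, the vectors $\varphi_1(x,Z_1)$ and $\varphi_2(x,Z_1)$ have covariances $\dot b^\top S_0\dot b$ and $\dot b^\top S_0^{-1}\dot b$. For $\zeta\sim N(0,S_0)$ and symmetric matrices $B,B'$, one has $\Cov(\zeta^\top B\zeta,\zeta^\top B'\zeta)=2\tr(BS_0B'S_0)$. Therefore
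\[
\Cov\big(\psi_i(x,Z_1),\psi_j(x,Z_1)\big)=\tfrac12\tr\big[S^{-1}(\partial_{\beta_i}S)S^{-1}(\partial_{\beta_j}S)\big](x,\beta_0).
\]
Finally, $\varphi_2$ is odd in $z$ and $\psi$ is even, so they are uncorrelated. Lemma \ref{lem:sum}(iii) gives
\begin{equation}\label{clt}
J_b^{-1}M_n\varphi_1\tod N_p(0,J_b^{-1}K_bJ_b^{-1}),\qquad
\begin{pmatrix}I_b^{-1}M_n\varphi_2\\ I_\sigma^{-1}M_n\psi\end{pmatrix}\tod N_{p+q}(0,I(\theta_0)^{-1}).
\end{equation}
We also note that, directly from the definition of $Q_{l,k}$,
\begin{equation}\label{Q}
\|nQ_{l,k}\|_{C^2}\le C/n,\qquad |nQ_{l,k}(\alpha)-nQ_{v,k}(\alpha_0)|\le C\big(n^{-1}|\alpha-\alpha_0|+n^{-l}\big)\qquad(1\le l\le v).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:1} and Theorem \ref{thm:1}]
Steps 1 and 3 are covered by Proposition \ref{prop:drift} with $c_k=nQ_{v,k}$, for which $\delta_n=0$. With $A$ the identity we get
\[
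\eps^{-1}(\tilde\alpha^{(1)}-\alpha_0)=J_b^{-1}M_n\varphi_1+o_P(1),
\]
and \eqref{clt} proves the lemma. Proposition \ref{prop:diff} then gives $\sqrt n(\tilde\beta-\beta_0)=I_\sigma^{-1}M_n\psi+o_P(1)$, so $\tilde\beta\toP\beta_0$. Proposition \ref{prop:drift} with $A=S^{-1}$ and $\bar\beta=\tilde\beta$ gives $\eps^{-1}(\tilde\alpha-\alpha_0)=I_b^{-1}M_n\varphi_2+o_P(1)$. The joint limit law follows from \eqref{clt}, and it implies consistency.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:2} and Theorem \ref{thm:2}]
Step $l\le v$ is covered by Proposition \ref{prop:drift} with $A$ the identity and the constant functions $c_k=nQ_{l,k}(\hat\alpha^{(l-1)})$. By \eqref{Q},
\[
\hat\alpha^{(l)}-\alpha_0=\eps J_b^{-1}M_n\varphi_1+o_P(\eps)+\big(n^{-1}|\hat\alpha^{(l-1)}-\alpha_0|+n^{-l}\big)O_P(1).
\]
Induction from the trivial case $l=0$ gives $\hat\alpha^{(l)}-\alpha_0=O_P(\eps+n^{-l})$. For $l=v$ the last term of the display is therefore $O_P(\eps/n+n^{-v})$, which is $o_P(\eps)$ by [B$'$]. With \eqref{clt}, this proves the lemma.

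Proposition \ref{prop:diff} now gives $\sqrt n(\hat\beta-\beta_0)=I_\sigma^{-1}M_n\psi+o_P(1)$. For Step $v+2$, apply Proposition \ref{prop:drift} with $A=S^{-1}$, $\bar\beta=\hat\beta$ and $c_k=nQ_{v,k}(\hat\alpha^{(v)})$. Here $\delta_n=o_P(\eps)$ by \eqref{Q}, so $\eps^{-1}(\hat\alpha-\alpha_0)=I_b^{-1}M_n\varphi_2+o_P(1)$. The theorem follows from \eqref{clt}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.

\bibitem{GS} A.~Gloter and M.~S\o rensen. Estimation for stochastic differential equations with a small diffusion coefficient. \emph{Stochastic Process. Appl.}, 119:679--699, 2009.

\bibitem{GLV} R.~Guy, C.~Lar\'edo and E.~Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. \emph{Stochastic Process. Appl.}, 124:51--80, 2014. Numbering as in arXiv:1206.0916.

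\bibitem{KU} T.~Kawai and M.~Uchida. Adaptive inference for small diffusion processes based on sampled data. arXiv:2108.01397, 2021.

\bibitem{LSS} H.~Long, Y.~Shimizu and W.~Sun. Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises. \emph{J. Multivariate Anal.}, 116:422--439, 2013.

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov. Mean-square numerical methods for stochastic differential equations with small noises. \emph{SIAM J. Sci. Comput.}, 18:1067--1087, 1997.

\bibitem{SU} M.~S\o rensen and M.~Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. \emph{Bernoulli}, 9:1051--1069, 2003.

\bibitem{Y} N.~Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.}, 63:431--479, 2011.

\end{thebibliography}

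\end{document}
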